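\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hx}{\mathcal{H}}
\newcommand{\SB}{\mathscr{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Unique continuation by shallow neural networks\\ without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

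\begin{document}
\maketitle

\begin{abstract}
We study two severely ill-posed problems for the Poisson equation in the cube $(0,1)^d$: unique continuation from one half of the cube, and the Cauchy problem with data on one face. We prove that the penalty decides whether they suffer from the curse of dimensionality. Under a bound in the Sobolev space $H^s$, of any fixed order, no method has a small error unless the noise level $\delta$ is below $\e^{-cd}$. Under a bound on the extended Barron norm, the optimal error lies between two powers of $\log d/\log(1/\delta)$, with constants and exponents independent of $d$. Consequently, Tikhonov regularization with shallow networks reaches every fixed accuracy with a polynomially small noise level and polynomially many neurons. For unique continuation, the same holds for the variation norm and the Radon-BV seminorm.
\end{abstract}

\section{Introduction}\label{se_intro}

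This paper concerns the recovery of a function $f$ on the unit cube $\Omega=(0,1)^d$, $d\ge2$, from noisy knowledge of $\Delta f$ and noisy measurements of $f$ on part of the cube. Let $\omega=\{x\in\Omega:x_1<\frac12\}$ and $\Gamma=\{0\}\times(0,1)^{d-1}$. We consider the forward operators
\begin{align*}
A_\omega f&=(\Delta f,\ f|_\omega)\in L^2(\Omega)\times L^2(\omega),\\
A_\Gamma f&=(\Delta f,\ f|_\Gamma,\ \partial_1f|_\Gamma)\in L^2(\Omega)\times L^2(\Gamma)\times L^2(\Gamma).
\end{align*}
The first describes unique continuation, also called data assimilation, and the second describes Hadamard's Cauchy problem. We write $A$ for either of them, and assume that the data satisfy
\begin{equation}\label{eq:noise}
\|Af-y^\delta\|\le\delta .
\end{equation}
The reconstruction will be a shallow neural network
\begin{equation}\label{eq:shallow}
g(x)=\sum_{i=1}^n a_i\sigma_k(w_i\cdot x+b_i),\qquad \sigma_k(t)=(\max\{0,t\})^k .
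\end{equation}

In a fixed dimension these are the standard examples of severe ill-posedness \cite{Hadamard}. An a priori bound restores continuous dependence on the data \cite{John}, and a Sobolev bound gives a logarithmic estimate on the whole domain \cite{ARRV,BD}. Mechanisms that force such a weak modulus are analysed in \cite{KRS}. Conditional stability estimates also underlie the error analysis of physics-informed networks for unique continuation \cite{MM}. The dependence of their constants on $d$ is not followed in these works.

Shallow networks approximate Barron functions at a rate that does not depend on $d$ \cite{Barron,EMW}, which has motivated the use of network norms as penalties. Li, Lu, Math\'e and Pereverzev \cite{LLMP} did this for numerical differentiation. Li and Lu \cite{LL} treated three network (semi)norms and followed the dimension through their error bounds. They then asked whether the curse of dimensionality appears once the problem is \emph{severely} ill-posed \cite[Subsection 5.4]{LL}. Later work has established H\"older rates under link conditions in spectral Barron scales \cite{LM}, regularizing properties of shallow networks for general operator equations \cite{WZZ}, and error bounds for other activation functions \cite{LZ}. Math\'e and Hofmann \cite{MH} study the tractability of ill-posed equations in Hilbert spaces in terms of the discretization level. To our knowledge, the question of \cite{LL} has not been answered for the two problems above, under either Sobolev or network penalties.

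The dimension matters more here than in numerical differentiation. An estimate of the form $d^{a}(\log(1/\delta))^{-\kappa}$ has only a polynomial constant, yet it says nothing until $\delta<\exp(-d^{a/\kappa})$. We therefore ask how small the noise must be, as a function of $d$, for a prescribed accuracy. Let $\Theta_d(X,\delta)$ be the modulus of continuity of $A^{-1}$ on the unit ball of a space $X$. Up to a factor two, it is the best possible worst-case error in $L^2(\Omega)$. Our main result, Theorem \ref{thm:main}, states that
\begin{equation}\label{eq:intro1}
\Theta_d\big(H^s,\e^{-cd}\big)\ge c_s>0
\end{equation}
for every $s\ge2$ and all large $d$, whereas the extended Barron space $B_1^k$ with $k\ge4$ satisfies
\begin{equation}\label{eq:intro2}
c_k\left(\frac{\log d}{\log(1/\delta)}\right)^{2k+7}\le\Theta_d\big(B_1^k,\delta\big)\le C_k\left(\frac{\log d}{\log(1/\delta)}\right)^{\kappa}
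\end{equation}
for all $d\ge2$ and $0<\delta\le1/d$. Here $c$ and $\kappa$ are positive absolute constants. Thus the curse is present under the classical penalties, and the network penalty removes it. In particular, the upper bound in \eqref{eq:intro2} cannot be obtained by embedding the network space into a Sobolev space, which is how the error bounds of \cite{LLMP,LL} are derived.

The obstacle is geometric. Smallness propagates well only at a distance from the boundary, while a typical point of $\Omega$ is at a distance of order $1/d$ from it. We show that the integral of a squared network against a product measure $m\otimes\dots\otimes m$ is a holomorphic function of the symmetric factor $m$, with bounds independent of $d$. This lets us transfer the data to an inner cube of exponentially small volume. It also expresses the $L^2(\Omega)$ norm as a geometrically convergent series, in whose $p$-th term only $p+1$ coordinates can approach the boundary.

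Several of the tools are classical. The series is an averaged Hoeffding expansion \cite{Hoeffding}. Gaussian convolution is a familiar source of holomorphic approximants in unique continuation \cite{Robbiano}, and our chain of boxes is modelled on the chains of balls in \cite{ARRV}. The lower bounds use the duality between Carleman estimates and solvability \cite{Hormander}. They also use the principle that many additional variables can act as a time variable for the Laplacian; see \cite{Davey}.

Section \ref{se_norms} recalls the network norms. Section \ref{se_lower} proves the lower bounds, and Section \ref{se_upper} proves the upper bound and collects the main theorem. Section \ref{se_error} applies it to Tikhonov regularization, and Section \ref{se_conclusion} concludes.

\section{Overview of the norms and the worst-case error}\label{se_norms}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript $k$ or $s$ allows dependence on that integer. \emph{No constant depends on $d$.} We use the norms $\|u\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha u\|_{L^2}^2$ and $\|u\|_{W^{s,\infty}}=\max_{|\alpha|\le s}\|\partial^\alpha u\|_{L^\infty}$.

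\subsection{Network norms}

We use the three (semi)norms of \cite{LL} in their integral forms; see also \cite{EMW,LLMP,PN,SX}.

\begin{definition}\label{def:norms}
Consider representations
\begin{equation}\label{eq:rep}
u(x)=\int\sigma_k(w\cdot x+b)\di\mu(w,b)+\Pi(x),\qquad x\in\Omega,
\end{equation}
with a finite signed measure $\mu$. The infimum of the total variation $\|\mu\|$ is
\begin{enumerate}[label=(\alph*)]
\item the extended Barron norm $\|u\|_{B_1^k}$, if $\|w\|_1+|b|=1$ on the support of $\mu$, and $\Pi=0$;
\item the variation norm $\|u\|_{\PP_k}$, if $\|w\|_2=1$ and $|b|\le\sqrt d$ on the support of $\mu$, and $\Pi=0$;
\item the Radon-BV seminorm $|u|_{\F_{k+1}}$, if $\mu$ is as in (b) and $\Pi$ is any polynomial of degree at most $k$.
\end{enumerate}
\end{definition}

By the definition and \cite[Proposition 3.1]{LL},
\begin{equation}\label{eq:chain}
|u|_{\F_{k+1}}\le\|u\|_{\PP_k}\le C_k\|u\|_{B_1^k}.
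\end{equation}
Differentiating \eqref{eq:rep} and using $\sum_{|\alpha|=i}|w^\alpha|\le\|w\|_1^i$, we also find
\begin{equation}\label{eq:Bsup}
\sum_{|\alpha|\le k}\|\partial^\alpha u\|_{L^\infty(\Omega)}\le C_k\|u\|_{B_1^k}.
\end{equation}

For our examples we need the spectral Barron norm $\|u\|_{\SB}$. It is the infimum of $\int(1+\|\xi\|_1)^{k+1}\di|\nu|(\xi)$ over the complex measures with $u(x)=\int\e^{\ii\xi\cdot x}\di\nu(\xi)$ in $\Omega$. This is a Banach algebra norm with $\|1\|_\SB=1$. The following facts are standard; compare \cite{KB,LZ}.

\begin{lemma}\label{lem:spectral}
For real $u$ we have $\|u\|_{B_1^k}\le C_k\|u\|_\SB$. If $\psi$ depends on at most two coordinates, then $\|\psi\|_\SB\le C_k\|\psi\|_{C^{k+3}([0,1]^2)}$.
\end{lemma}
\begin{proof}
For $\xi\ne0$ put $w=\xi/\|\xi\|_1$. Let $\varphi(t)$ be $\e^{\ii\|\xi\|_1t}$ times a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. In $\Omega$, Taylor's formula gives
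\[
\e^{\ii\xi\cdot x}=\frac1{k!}\int_{-2}^2\varphi^{(k+1)}(b)\,\sigma_k(w\cdot x-b)\di b .
\]
Together with $1=\sigma_k(1)$, this proves the first claim. For the second, extend $\psi$ to $H^{k+3}(\R^2)$ and apply the Cauchy--Schwarz inequality to its Fourier transform.
\end{proof}

\subsection{Worst-case error}

For a (semi)norm $\|\cdot\|_X$ on a subspace of $H^2(\Omega)$, define
\[
\Theta_d(X,\delta)=\sup\big\{\|u\|_{L^2(\Omega)}:\ \|u\|_X\le1,\ \|Au\|\le\delta\big\}.
\]
If $u$ is admissible here, then both $u$ and $-u$ are consistent with the data $y^\delta=0$. Every reconstruction method therefore has worst-case error at least $\Theta_d(X,\delta)$ on the unit ball of $X$. Conversely, any element of the ball that is consistent with the data has error at most $2\Theta_d(X,\delta)$; see \cite[Section 3.2]{EHN}.

\section{Lower bounds under different norms}\label{se_lower}

In this section $\Omega'=(-\frac1d,1+\frac1d)^d$, so that $|\Omega'|\le\e^2$. We fix a real $\phi\in C_c^\infty((\frac58,1))$ with $\int\phi=1$ and regard it as a function of $x_1$.

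\subsection{Approximate harmonic extension}

In high dimension, a function of two variables can be made almost harmonic by a small correction that is spread over the other variables.

\begin{lemma}\label{lem:P}
Let $d\ge3$ and $D=d-2$. There are real polynomials $P_0=1,P_1,P_2,\dots$ in $x_3,\dots,x_d$ such that $\Delta P_i=P_{i-1}$ for $i\ge1$ and
\[
\|P_i\|_{L^4(\Omega')}+\|P_i\|_{H^s(\Omega')}\le C_sD^{-i/2},\qquad\|P_i\|_\SB\le C_k .
\]
\end{lemma}
\begin{proof}
For complex $\tau$ with $|\tau|\le\sqrt D$, define
\[
1+\epsilon_\tau(y)=\frac{\cosh\big(\sqrt{\tau/D}\,(y-\frac12)\big)}{\int_0^1\cosh\big(\sqrt{\tau/D}\,(t-\frac12)\big)\di t},\qquad
G_\tau(x)=\prod_{j=3}^d\big(1+\epsilon_\tau(x_j)\big)=\sum_{i\ge0}\tau^iP_i(x).
\]
The denominator is within $1/20$ of one, so these functions are holomorphic in $\tau$. The identity $\Delta G_\tau=\tau G_\tau$ gives $\Delta P_i=P_{i-1}$. Moreover, $\int_0^1\epsilon_\tau=0$ and $\|\epsilon_\tau\|_{C^s([-1,2])}\le C_s|\tau|/D$.

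Let $|\tau|=\sqrt D$ and $I'=(-\frac1d,1+\frac1d)$. The terms linear in $\epsilon_\tau$ integrate to zero over $(0,1)$, and hence
\[
\|1+\epsilon_\tau\|_{L^4(I')}^4\le1+C/D,\qquad\|1+\epsilon_\tau\|_{H^s(I')}^2\le1+C_s/D .
\]
Taking products, we obtain $\|G_\tau\|_{L^4(\Omega')}+\|G_\tau\|_{H^s(\Omega')}\le C_s$. For $|\tau|=1$, Lemma \ref{lem:spectral} gives $\|G_\tau\|_\SB\le(1+C_k/D)^D\le\e^{C_k}$. Cauchy's estimates on these two circles finish the proof.
\end{proof}

For a smooth function $\psi(x_1,x_2)$ we set
\begin{equation}\label{eq:H}
\Hx_N\psi=\sum_{i=0}^N\big((-\Delta)^i\psi\big)P_i,\qquad\text{so that}\qquad\Delta\Hx_N\psi=-\big((-\Delta)^{N+1}\psi\big)P_N .
\end{equation}

\subsection{Lower bounds under Sobolev norms}

We now remove the residual in \eqref{eq:H} by a correction that is exponentially small on the observed side. Each piece of the residual is corrected through a face of the cube that is close to it.

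\begin{lemma}\label{lem:solve}
There is an absolute constant $c_*>0$ with the following property. Let $d\ge16$, and let $F\in L^4(\Omega')$ vanish for $x_1<\frac58$. Then $\Delta r=F$ has a solution in $\Omega'$ with
\[
\|r\|_{L^2(\Omega')}+\e^{c_*d}\|r\|_{L^2(\Omega'\cap\{x_1<9/16\})}\le Cd^2\|F\|_{L^4(\Omega')} .
\]
\end{lemma}
\begin{proof}
Put $y_j=x_j+\frac1d$ and $y_*=\min_{j\ge2}y_j$. Partition $\Omega'\cap\{x_1\ge\frac58\}$ into at most $d^2$ measurable sets $S$, on each of which $y_*=y_j$ for one index $j\ge2$ and $|x_1-a|\le\frac1d$ for one $a\in[\frac58,1+\frac1d]$. Fix such a set, and let
\[
\varrho=\big((x_1-a)^2+(1+y_j)^2\big)^{1/2},\qquad\tau=d/16 .
\]
Then $1\le\varrho\le4$ in $\Omega'$. We claim that
\begin{equation}\label{eq:carleman}
\|\varrho^{-\tau}\varphi\|_{L^2}\le C\|\varrho^{-\tau}\Delta\varphi\|_{L^2},\qquad\varphi\in C_c^\infty(\Omega').
\end{equation}
Use polar coordinates $(\varrho,\vartheta)$ in the $(x_1,x_j)$-plane, with $\varrho=\e^t$, and denote the other variables by $x''$. For real $\varphi$ and $v=\varrho^{-\tau}\varphi$,
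\[
\varrho^{2-\tau}\Delta\varphi=(\partial_t+\tau)^2v+\partial_\vartheta^2v+\e^{2t}\Delta_{x''}v .
\]
Multiply by $\partial_tv$ and integrate with respect to $\di t\di\vartheta\di x''$. Integration by parts yields
\[
\int\varrho^{2-\tau}\Delta\varphi\;\partial_tv=2\tau\int(\partial_tv)^2+\int\e^{2t}|\nabla_{x''}v|^2\ge2\int(\partial_tv)^2 .
\]
The Cauchy--Schwarz inequality and Poincar\'e's inequality on $0\le t\le\log4$ give \eqref{eq:carleman}.

By \eqref{eq:carleman}, the functional $\varrho^{-\tau}\Delta\varphi\mapsto\int_SF\varphi$ has norm at most $C\|\varrho^\tau F\|_{L^2(S)}$ on a subspace of $L^2(\Omega')$. The Riesz representation theorem provides $r_S$ with
\[
\Delta r_S=F\mathbf 1_S,\qquad\|\varrho^\tau r_S\|_{L^2(\Omega')}\le C\|\varrho^\tau F\|_{L^2(S)} .
\]
On $S$ we have $\varrho\le1+y_*+\frac1d$, so $\varrho^\tau\le C\e^{dy_*/16}$. Since $|\{x\in\Omega':y_*>t\}|\le\e^2\e^{-dt/2}$, the function $\e^{dy_*/16}$ has $L^4(\Omega')$ norm at most $C$. H\"older's inequality now gives $\|\varrho^\tau r_S\|_{L^2(\Omega')}\le C\|F\|_{L^4(\Omega')}$. Finally, $\varrho\ge1$ everywhere, and $\varrho^2\ge\frac{257}{256}$ for $x_1<\frac9{16}$. Thus $r=\sum_Sr_S$ has the required properties, with $c_*=\frac1{32}\log\frac{257}{256}$.
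\end{proof}

\begin{proposition}\label{prop:sobolev}
For $s\ge2$ and $d\ge16$ there is a harmonic function $u$ in $\Omega'$ such that
\[
\|u-\phi\|_{H^s(\Omega)}\le C_sd^{-1/2},\qquad\|u\|_{H^s(\omega)}+\|Au\|\le C_sd^{-1/2}\e^{-c_*d}.
\]
\end{proposition}
\begin{proof}
Let $N=3s+5$ and $F=\Delta\Hx_N\phi$. Both $\Hx_N\phi$ and $F$ vanish for $x_1<\frac58$. By Lemma \ref{lem:P},
\[
\|\Hx_N\phi-\phi\|_{H^s(\Omega)}\le C_sd^{-1/2},\qquad\|F\|_{L^4(\Omega')}+\|F\|_{H^s(\Omega')}\le C_sd^{-N/2}.
\]
Take $r$ from Lemma \ref{lem:solve}. It is smooth in $\Omega'$ because $F$ is smooth.

Pass from $\Omega'$ to $\Omega$ through $s$ nested boxes with margins $1/(sd)$. The corresponding product cutoffs have gradients bounded by $C_sd^{3/2}$. For consecutive boxes $B\subset B'$, Caccioppoli's inequality therefore reads
\[
\|\nabla\partial^\alpha r\|_{L^2(B)}\le C_sd^{3/2}\|\partial^\alpha r\|_{L^2(B')}+C\|\partial^\alpha F\|_{L^2(B')} .
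\]
Summing the squares over $\alpha$ of a given order and iterating, we get
\[
\|r\|_{H^s(\Omega)}\le C_sd^{3s/2}\big(\|r\|_{L^2(\Omega')}+\|F\|_{H^s(\Omega')}\big)\le C_sd^{3s/2+2-N/2}=C_sd^{-1/2}.
\]
The same argument between $\Omega'\cap\{x_1<\frac9{16}\}$ and $\omega$, where $F=0$, gives $\|r\|_{H^s(\omega)}\le C_sd^{-1/2}\e^{-c_*d}$. Set $u=\Hx_N\phi-r$. Its Cauchy data on $\Gamma$ are bounded by $C\|u\|_{H^2(\omega)}$, by the one-dimensional trace inequality in $x_1$.
\end{proof}

By \eqref{eq:Bsup}, Barron functions have bounded derivatives. The next result shows that a bound in $W^{s,\infty}$ is not enough to make a polynomial noise level sufficient.

\begin{proposition}\label{prop:sup}
For $s\ge2$ there are harmonic functions $u_d$ in $\Omega$ with $\|u_d\|_{W^{s,\infty}(\Omega)}\le C_s$ and $\|Au_d\|\le C_s\exp(-c_sd^{2/(s+4)})$, such that $\|u_d-\phi\|_{L^2(\Omega)}\to0$ as $d\to\infty$.
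\end{proposition}
\begin{proof}
Let $\gamma_t(y)=(4\pi t)^{-1/2}\e^{-y^2/(4t)}$. Choose $\psi\in C_c^s(\R)$ with $0\le\psi\le1$, $\psi=1$ on $[0,1]$, and $\psi(y)=1-|y|^{s+1}$ on $[-\frac12,0]$. Set
\[
u_d(x)=\phi(x_1)+\int_0^\infty(\gamma_t*\phi'')(x_1)\prod_{j=2}^d(\gamma_t*\psi)(x_j)\di t .
\]
The Laplacian of the integral is $-\phi''(x_1)\prod_j\psi(x_j)$, so $u_d$ is harmonic in $\Omega$. For $2\le i\le s+2$ we have $|\gamma_t*\phi^{(i)}|\le C_s(1+t)^{-3/2}$, with an extra factor $\e^{-c/t}$ when $x_1\le\frac12$. A derivative of order at most $s$ affects at most $s$ factors of the product, and the others lie in $[0,1]$. This proves the $W^{s,\infty}$ bound.

For $t\le\frac1{16}$ and $0<y<\sqrt t$ we have $1-(\gamma_t*\psi)(y)\ge c_st^{(s+1)/2}$. For $t\ge\frac1{16}$ we have $\gamma_t*\psi\le1-c_s$. Hence the product has $L^2$ norm at most $\exp(-c_sd\min\{1,t\}^{(s+2)/2})$. Dominated convergence gives $\|u_d-\phi\|_{L^2(\Omega)}\to0$. Splitting the integral at $t=d^{-2/(s+4)}$ gives the bound on $Au_d$.
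\end{proof}

\subsection{Lower bound under network norms}

Here we apply \eqref{eq:H} to Hadamard's example.

\begin{proposition}\label{prop:barronlower}
For $k\ge2$, $d\ge2$ and $L\ge1$ we have $\Theta_d(B_1^k,d^{-L})\ge c_kL^{-2k-7}$.
\end{proposition}
\begin{proof}
Fix a Gevrey cutoff $\vartheta$ that vanishes on $(-\infty,\frac12]$, equals one on $[\frac34,\infty)$, and satisfies $|\vartheta^{(i)}|\le C^{i+1}(i!)^2$. Let $N=\max\{\lceil4L\rceil,N_k\}$, where $N_k$ is a sufficiently large integer depending on $k$. Put
\[
\eta=N^2,\qquad\psi=\vartheta(x_1)\,\e^{\eta(x_1-1)}\cos(\eta x_2).
\]
Then $\|\psi\|_{L^2(\Omega)}\ge c/N$, and $\|\psi\|_\SB\le C_kN^{2k+6}$ by Lemma \ref{lem:spectral}. For $1\le i\le N+1$, the function
\[
\Delta^i\psi=\e^{\eta(x_1-1)}\cos(\eta x_2)\,(\partial_1^2+2\eta\partial_1)^i\vartheta
\]
is supported in $\frac12\le x_1\le\frac34$. Its $C^{k+3}$ norm is therefore at most $(C_kN^2)^{2N+k+6}\e^{-N^2/4}\le\e^{-N^2/8}$.

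Let $u=\Hx_N\psi$ if $d\ge4$, and $u=\psi$ if $d\le3$. Then $u$ vanishes for $x_1\le\frac12$. By Lemmas \ref{lem:spectral} and \ref{lem:P}, $\|u-\psi\|_\SB\le C_kN\e^{-N^2/8}$. Hence $\|u\|_{L^2(\Omega)}\ge c/N$ and $\|u\|_{B_1^k}\le C_kN^{2k+6}$. If $d\ge4$, then $d-2\ge\sqrt d$, and \eqref{eq:H} gives
\[
\|Au\|=\|\Delta u\|_{L^2(\Omega)}\le C\e^{-N^2/8}d^{-N/4}\le d^{-L}.
\]
If $d\le3$, then $\|Au\|\le\e^{-N^2/8}\le d^{-L}$. Dividing $u$ by $C_kN^{2k+6}\ge1$ completes the proof.
\end{proof}

\section{Stability under network norms}\label{se_upper}

In this section we centre the last $d-1$ coordinates. A point is written as $(x_1,z)$, where $z_j=x_{j+1}-\frac12$, and $Q=(-\frac12,\frac12)^{d-1}$. We repeatedly use the two-constants theorem \cite[Section 4.3]{Ransford}. It says that a holomorphic function bounded by $M$ in a planar domain, and by $\epsilon\le M$ on part of the boundary, is bounded by $\epsilon^{\alpha}M^{1-\alpha}$ wherever that part has harmonic measure at least $\alpha$.

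\subsection{Change of the product measure}

For $r\in\{1,2\}$, let $\|G\|_{\W_r}$ be the infimum of the numbers $M$ for which
\begin{equation}\label{eq:mixture}
G(z)=\EE\big[a\,\e^{\zeta\cdot z}\big],\quad z\in\R^{d-1},\qquad|a|\le M,\quad\|\re\zeta\|_2\le r,
\end{equation}
with a random pair $(a,\zeta)\in\C\times\C^{d-1}$. There is no restriction on $\im\zeta$. Taking independent copies shows that $\|G_1G_2\|_{\W_2}\le\|G_1\|_{\W_1}\|G_2\|_{\W_1}$. For a function $U(x_1,z)$, we define $\|U\|_\W$ like $\|\cdot\|_{\W_1}$, allowing $a=a(x_1)$ to be a jointly measurable random function with $\sup|a|\le M$.

For a complex measure $m$ on $\R$, write
\[
\|m\|_*=\int\e^{2|y|}\di|m|(y),\qquad\widehat m(\zeta)=\int\e^{\zeta y}\di m(y),\qquad G[m]=\int G\di m^{\otimes(d-1)} .
\]
Let $\chi_b$ be the uniform probability measure on $(-b,b)$, and let $q(\zeta)=\min\{1,|\zeta|^2\}$. Treating $|\zeta|\le1$ and $|\zeta|>1$ separately, we see that
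\begin{equation}\label{eq:cosh}
|\cosh(\zeta y)-1|\le2q(\zeta)\,\e^{2|y|+|\im\zeta|\,|\im y|},\qquad\zeta,y\in\C,\quad|\re\zeta|\le2 .
\end{equation}

\begin{lemma}\label{lem:product}
There are absolute constants $c_0,r_0>0$ such that the following holds for all $b\in[\frac14,\frac12]$. If $\zeta\in\C^{d-1}$ and $\|\re\zeta\|_2\le2$, then
\begin{equation}\label{eq:master}
\prod_{j=1}^{d-1}\big(|\widehat\chi_b(\zeta_j)|+c_0q(\zeta_j)\big)\le C .
\end{equation}
Moreover, $|G[\chi_b+\rho]|\le C\|G\|_{\W_2}$ for every even complex measure $\rho$ with $\rho(\R)=0$ and $\|\rho\|_*\le r_0$.
\end{lemma}
\begin{proof}
Write $\zeta_j=\alpha+\ii\xi$ and $t=\min\{1,|\xi|\}$. For a suitable $c_0>0$ we have $|\widehat\chi_b(\ii\xi)|=|\sin(b\xi)/(b\xi)|\le1-2c_0t^2$. For $|y|\le\frac12$,
\[
|\cosh(\zeta_jy)-\cos(\xi y)|\le|\cosh(\alpha y)-1|+|\sinh(\alpha y)\sin(\xi y)|\le\alpha^2+|\alpha|t\le C\alpha^2+c_0t^2 .
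\]
Since $q(\zeta_j)\le t^2+\alpha^2$, the $j$-th factor in \eqref{eq:master} is at most $1+C(\re\zeta_j)^2$. This proves \eqref{eq:master}.

If $\rho$ is even and has mass zero, then $\widehat\rho(\zeta_j)=\int(\cosh(\zeta_jy)-1)\di\rho(y)$. By \eqref{eq:cosh}, its modulus is at most $2q(\zeta_j)\|\rho\|_*$. Take $r_0=c_0/2$ and use $G[m]=\EE[a\prod_j\widehat m(\zeta_j)]$.
\end{proof}

For a fixed $m\ne\chi_{1/2}$, the measure $m^{\otimes(d-1)}$ becomes singular with respect to the volume on $Q$ as $d\to\infty$. Smallness nevertheless passes from one to the other, at a polynomial cost.

\begin{lemma}\label{lem:transfer}
Let $m$ be an even probability measure with density at most $K$, where $K\ge1$. Suppose that $\|m-\chi_{1/2}\|_*\le r_0/10$, and put $\epsilon=\int_{|y|>1/2}\e^{2|y|}\di m$. If $\|G\|_{\W_2}\le1$, then for every $N\ge0$,
\[
|G[m]|\le C\big(\epsilon+\e^{-N}+(Kd)^N\|G\|_{L^1(Q)}\big).
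\]
\end{lemma}
\begin{proof}
Let $I=(-\frac12,\frac12)$ and $m_1=m|_I+m(\R\setminus I)\chi_{1/2}$. Then $\|m-m_1\|_*\le2\epsilon$ and $\epsilon\le r_0/10$, so $\|m_1-\chi_{1/2}\|_*\le3r_0/10$. If $\epsilon>0$, Lemma \ref{lem:product} bounds the polynomial $v\mapsto G[m_1+v(m-m_1)]$ by $C$ on the disc $|v|\le r_0/(4\epsilon)$. The Schwarz lemma gives $|G[m]-G[m_1]|\le C\epsilon$.

Next write $G[\chi_{1/2}+v(m_1-\chi_{1/2})]=\sum_pa_pv^p$. By Lemma \ref{lem:product}, this polynomial is bounded by $C$ for $|v|\le\e$, whence $|a_p|\le C\e^{-p}$. On the other hand, $m_1-\chi_{1/2}$ is carried by $I$ and has a density of modulus at most $K$. Expanding the product measure gives
\[
|a_p|\le\binom{d-1}pK^p\|G\|_{L^1(Q)}\le\frac{(Kd)^p}{p!}\|G\|_{L^1(Q)} .
\]
In $G[m_1]=\sum_pa_p$, use the latter bound for $p\le N$ and the former for $p>N$.
\end{proof}

\subsection{Reduction to few variables}

In this subsection and the next, $\ell\in[\frac12,1]$ and $L>0$, and $U$ is a real continuous function on $\R^d$. We assume that $U$ and its distributional Laplacian $F=\Delta U$ satisfy
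\begin{equation}\label{eq:standing}
U=0\ \text{ for }x_1\le0,\qquad\|U\|_\W\le1,\qquad\|F\|_\W\le1,\qquad\|F\|_{L^2((0,\ell)\times Q)}\le d^{-L}.
\end{equation}

Recall the one-dimensional heat kernel $\gamma_t$. We have $\|\gamma_t*\rho\|_*\le C\|\rho\|_*$ for $t\le1$, and $\|\gamma_t*\chi_{1/2}-\chi_{1/2}\|_*\to0$ as $t\to0$. We can therefore fix an absolute constant $v_0\in(0,\frac12]$ such that $4\e v_0\le r_0$ and
\begin{equation}\label{eq:v0}
\|m-\chi_{1/2}\|_*\le4\e v_0,\quad0<t\le v_0^2\qquad\Longrightarrow\qquad\|\gamma_t*m-\chi_{1/2}\|_*\le r_0/10 .
\end{equation}
Let $\beta\in(0,v_0]$. It will be fixed in the next subsection, and the constants in this one do not depend on it. Put $h_*=\beta/2$, $b=\frac12-h_*$ and $\chi=\chi_b$. If $\nu_*$ is the uniform probability measure on $\{b<|y|<\frac12\}$, then
\begin{equation}\label{eq:layer}
\chi_{1/2}=\chi+\beta(\nu_*-\chi).
\end{equation}

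Let $\pi_y$ be the average of the Dirac masses at $y$ and $-y$. For $0\le p\le d-1$ and $y\in[-\frac12,\frac12]^p$, define
\[
\T_pG(y)=\frac1{p!}\sum_{j_1,\dots,j_p\ \mathrm{distinct}}\int G\di m_{j_1,\dots,j_p} ,
\]
where the product measure $m_{j_1,\dots,j_p}$ has the factor $\pi_{y_i}-\chi$ in coordinate $j_i$, and the factor $\chi$ in every other coordinate. The function $\T_pG$ is symmetric, and even in each variable. Every even probability measure $\nu$ on $[-\frac12,\frac12]$ satisfies $\nu-\chi=\int(\pi_y-\chi)\di\nu(y)$. Consequently
\begin{equation}\label{eq:expansion}
G[\chi+v(\nu-\chi)]=\sum_{p=0}^{d-1}v^p\int\T_pG\di\nu^{\otimes p}.
\end{equation}
For $G(z)=\e^{\zeta\cdot z}$ with $\|\re\zeta\|_2\le2$, the integral in the definition of $\T_pG$ equals
\[
\prod_{i=1}^p\big(\cosh(\zeta_{j_i}y_i)-\widehat\chi(\zeta_{j_i})\big)\prod_{j\notin\{j_1,\dots,j_p\}}\widehat\chi(\zeta_j),
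\]
which is entire in $y$. Apply \eqref{eq:cosh} to the first product, and compare the resulting sum with the expansion of the product in \eqref{eq:master}. For complex $y_i$ with $|y_i|\le\frac12$, this gives
\begin{equation}\label{eq:Tbound}
\big|\T_p(\e^{\zeta\cdot z})(y)\big|\le C\,(4\e/c_0)^p\exp\Big(\|\im\zeta\|_2\sum_{i}|\im y_i|\Big).
\end{equation}

The next lemma is where the differential equation enters. For $0<h\le h_*$, let
\[
K_h=(-\infty,\ell-h]\times[-\tfrac12+h,\tfrac12-h]^p .
\]

\begin{lemma}\label{lem:analytic}
There are absolute constants $C_1\ge1$ and $c_1\in(0,1]$ such that, under \eqref{eq:standing}, the functions
\[
g_p(x_1,y)=C_1^{-p-1}\,\T_p\big(U(x_1,\cdot)^2\big)(y)
\]
have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|g_p|\le1$, and $g_p=0$ for $x_1\le0$.
\item Let $0<h\le h_*$ and $1\le N\le N_0:=\sqrt{L/2}$. There is an entire function $\tilde g$ on $\C^{p+1}$ with $|g_p-\tilde g|\le\e^{-c_1N}$ on $K_h$. Moreover, $|\tilde g|\le\e^N$ at every point obtained from a point of $K_h$ by adding a complex number of modulus at most $h$ to one coordinate.
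\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:Tbound}. For (b), set
\[
T=h^2/N,\qquad V=\e^{T\Delta}U,\qquad\tilde g(x_1,y)=C_1^{-p-1}\,\T_p\big(V(x_1,\cdot)^2\big)(y).
\]
Here $\e^{t\Delta}$ is convolution with $\gamma_t^{\otimes d}$. It applies to $U$ and $F$, since both are bounded by $\e^{\|z\|_2}$.

\emph{Step 1: growth of $\tilde g$.} A representation of $U$ as in \eqref{eq:mixture} gives
\[
V(x_1,z)=\EE\big[(\gamma_T*a)(x_1)\,\e^{T\zeta\cdot\zeta}\,\e^{\zeta\cdot z}\big].
\]
The function $\gamma_T*a$ is entire and bounded by $C\e^{(\im x_1)^2/(4T)}$, and $|\e^{T\zeta\cdot\zeta}|\le C\e^{-T\|\im\zeta\|_2^2}$. Represent $V^2$ with two independent copies of $(a,\zeta)$. The Gaussian factors show that $\tilde g$ is entire. Since $\e^{-Tt^2+ht}\le\e^{h^2/(4T)}$ for all $t\ge0$, estimate \eqref{eq:Tbound} gives $|\tilde g|\le\e^{h^2/(2T)}\le\e^N$ at the stated points, provided $C_1$ is large.

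\emph{Step 2: $V$ is close to $U$ under interior product measures.} Fix $x_1\le\ell-h$. Let $\nu$ be an even probability measure on $[-\frac12+h,\frac12-h]$, and let
\[
m=\chi+v(\nu-\chi),\quad0\le v\le v_0,\qquad m_t=\gamma_t*m,\quad0<t\le T .
\]
These are even probability measures. By \eqref{eq:layer}, $\|m-\chi_{1/2}\|_*\le2\e(v+\beta)\le4\e v_0$. So \eqref{eq:v0} shows that Lemma \ref{lem:transfer} applies to $m_t$, with
\[
K=t^{-1/2},\qquad\epsilon\le\int_{|y|>h}\e^{1+2|y|}\gamma_t(y)\di y\le C\e^{-h^2/(8t)}\le C\e^{-N/8}.
\]
By Jensen's inequality,
\[
I(t):=\big((\e^{t\Delta}F)(x_1,\cdot)\big)^2[m]\le\int_0^\infty\gamma_t(x_1-r)\,F(r,\cdot)^2[m_t]\di r .
\]
Lemma \ref{lem:product} gives $F(r,\cdot)^2[m_t]\le C$. Hence $I(t)\le C$, and the range $r>\ell$ contributes at most $C\e^{-N/8}$. For $0<r<\ell$ we use Lemma \ref{lem:transfer} and then \eqref{eq:standing}. This yields
\[
I(t)\le C\e^{-N/8}+Ct^{-(N+1)/2}d^{N-2L}.
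\]
Recall that $2L\ge4N^2$ and $d\ge2$. If $t\ge\e^{-N}$, the last term is therefore at most $C\e^{N^2}d^{-3N^2}\le C\e^{-N}$. Now use the identity $V-U=\int_0^T\e^{t\Delta}F\di t$ and Minkowski's inequality, with the bound $I(t)\le C$ for $t<\e^{-N}$. We obtain
\[
\|(U-V)(x_1,\cdot)\|_{L^2(m^{\otimes(d-1)})}\le C\e^{-N/16}.
\]
Put $H=(U^2-V^2)(x_1,\cdot)$, so that $\|H\|_{\W_2}\le C$. The Cauchy--Schwarz inequality and Lemma \ref{lem:product}, applied to $(U+V)^2$, give $|H[m]|\le C\e^{-N/16}$.

\emph{Step 3: extraction of the $p$-th term.} The polynomial $v\mapsto H[\chi+v(\nu-\chi)]$ is bounded by $C$ for complex $|v|\le2v_0$, by Lemma \ref{lem:product}. By Step 2 it is bounded by $C\e^{-N/16}$ on $[0,v_0]$. The two-constants theorem, in the disc slit along $[0,v_0]$, bounds it by $C\e^{-c_1N}$ for $|v|\le v_0$. Cauchy's estimate and \eqref{eq:expansion} give
\begin{equation}\label{eq:diag}
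\Big|\int\T_pH\di\nu^{\otimes p}\Big|\le Cv_0^{-p}\e^{-c_1N}.
\end{equation}
This suffices if $p=0$. If $p\ge1$ and $(x_1,y)\in K_h$, let $\nu_J=|J|^{-1}\sum_{i\in J}\pi_{y_i}$ for nonempty $J\subset\{1,\dots,p\}$. The polarization identity states that
\[
\T_pH(y)=\frac1{p!}\sum_{J\ne\emptyset}(-1)^{p-|J|}|J|^p\int\T_pH\di\nu_J^{\otimes p}.
\]
By \eqref{eq:diag}, $|\T_pH(y)|\le C(2\e/v_0)^p\e^{-c_1N}$. A sufficiently large $C_1$ now gives (b).
\end{proof}

\subsection{Propagation of smallness}

We now fix $\beta=\min\{v_0,1/(4C_1)\}$, so that $h_*$ is an absolute constant.

\begin{proposition}\label{prop:core}
There is an absolute constant $\kappa\in(0,1)$ such that \eqref{eq:standing} implies
\[
\|U\|_{L^2((0,\ell)\times Q)}\le CL^{-\kappa}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: enlarging a box.} Consider boxes $B=(-\infty,b_0]\times\prod_{i=1}^p[-b_i,b_i]$, with $b_i\ge b$ for $i\ge1$. Put $\theta=c_1/4$ and $N_1=(4\log3)/c_1$. We claim that there is an absolute integer $M$ with the following property. Let $h\le h_*$ and $N_1\le N\le N_0$, and let $B'\subset K_h$ arise from $B$ by increasing one of $b_0,\dots,b_p$ by at most $h/M$. Then
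\begin{equation}\label{eq:step}
|g_p|\le\e^{-N}\ \text{ on }B\qquad\Longrightarrow\qquad|g_p|\le\e^{-\theta N}\ \text{ on }B' .
\end{equation}

To see this, take a point $P$ on a face of $B$ that is moved, with outer normal $\mathbf n$. Take $\tilde g$ from Lemma \ref{lem:analytic}. The function $v\mapsto\tilde g(P+hv\mathbf n)$ is bounded by $\e^N$ in the unit disc, and by $2\e^{-c_1N}$ on $[-1,0]$. In the disc slit along $[-1,0]$, the harmonic measure of the slit tends to one at its tip. Choose $M$ so that it is at least $1-c_1/4$ on $(0,1/M]$. On this interval the function is then bounded by $2\e^{-c_1N/2}$. Hence $|g_p|\le3\e^{-c_1N/2}\le\e^{-\theta N}$ on $B'\setminus B$, which proves \eqref{eq:step}.

\emph{Step 2: reaching a given point.} Let $0<x_1<\ell$ and $b<|y_i|<\frac12$. Put $h_0=\ell-x_1$ and $h_i=\frac12-|y_i|$. For $0\le i\le p$, let $j_i$ be the least integer $j\ge0$ with $2^{-j}h_*\le h_i$.

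Start from $(-\infty,0]\times[-b,b]^p$, where $g_p=0$, with $N=N_0$. At most $S_0=\lceil M/h_*\rceil$ steps with $h=h_*$ enlarge this box to $K_{h_*}$. Then, for $j=1,2,\dots$, take $h=2^{-j}h_*$ and increase $b_i$ by $h$ for each $i$ with $j_i\ge j$. Each increase takes $M$ steps, and the box stays inside $K_h$. The final box contains $(x_1,y)$, and the number of steps is at most $S=S_0+M\sum_{i=0}^pj_i$. It follows that
\[
|g_p(x_1,y)|\le\exp\big(N_1-\theta^SN_0\big).
\]
Indeed, if $\theta^SN_0\ge N_1$, then \eqref{eq:step} applies at every step. Otherwise the bound follows from $|g_p|\le1$.

\emph{Step 3: summation.} Choose $\kappa'\in(0,1]$ with $\theta^{-\kappa'M}\le\frac43$. Since $\e^{-t}\le t^{-\kappa'}$ for $t>0$,
\[
|g_p(x_1,y)|\le CN_0^{-\kappa'}\prod_{i=0}^p(4/3)^{j_i}.
\]
Under $\nu_*$, the index $j_i$ equals $j\ge1$ with probability $2^{-j}$, so $\int(4/3)^{j_i}\di\nu_*=2$. Likewise $\int_0^\ell(4/3)^{j_0}\di x_1\le2$. By \eqref{eq:layer}, \eqref{eq:expansion} and $\beta C_1\le\frac14$,
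\[
\int_0^\ell\!\int_QU^2\di z\di x_1=\sum_{p=0}^{d-1}\beta^pC_1^{p+1}\int_0^\ell\!\int g_p\di\nu_*^{\otimes p}\di x_1\le CN_0^{-\kappa'}\sum_{p\ge0}2^{-p}.
\]
As $N_0=\sqrt{L/2}$, the claim holds with $\kappa=\kappa'/4$.
\end{proof}

\subsection{Summary of the stability estimates}

We call the following two situations the \emph{network settings}:
\begin{enumerate}[label=(N\arabic*)]
\item $A=A_\omega$, $k\ge3$, and $\|\cdot\|_X$ is any of the three (semi)norms in Definition \ref{def:norms};
\item $A=A_\Gamma$, $k\ge4$, and $\|\cdot\|_X$ is the extended Barron norm.
\end{enumerate}

\begin{theorem}\label{thm:main}
There are absolute constants $c_*,\kappa>0$ such that the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Let $A$ be $A_\omega$ or $A_\Gamma$, and let $s\ge2$. For all sufficiently large $d$, depending on $s$,
\[
\Theta_d\big(H^s,\e^{-c_*d}\big)\ge c_s,\qquad\Theta_d\big(W^{s,\infty},\exp(-c_sd^{2/(s+4)})\big)\ge c_s .
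\]
Both bounds remain true if only harmonic functions are admitted.
\item In both network settings, for all $d\ge2$ and $0<\delta<1$,
\[
\Theta_d(X,\delta)\le C_k\left(\frac{\log d}{\log(1/\delta)}\right)^\kappa .
\]
\item In both network settings, for all $d\ge2$ and $0<\delta\le1/d$,
\[
\Theta_d(X,\delta)\ge c_k\left(\frac{\log d}{\log(1/\delta)}\right)^{2k+7}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Item (a) follows by normalizing the functions in Propositions \ref{prop:sobolev} and \ref{prop:sup}. Item (c) follows from Proposition \ref{prop:barronlower} and \eqref{eq:chain}.

For (b), write $\delta=d^{-L}$, and note that $\delta\le2^{-L}\le CL^{-\kappa}$. Let $\|u\|_X\le1$ and $\|Au\|\le\delta$. Fourier inversion of $\e^{-t}\sigma_j(t)$ gives
\[
\sigma_j(t)=\frac{j!}{2\pi}\int_\R\frac{\e^{(1+\ii\xi)t}}{(1+\ii\xi)^{j+1}}\di\xi,\qquad t\in\R,\quad j\ge1 .
\]
Hence, if $\vartheta$ is bounded by one and supported in $[0,2]$, then
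\begin{equation}\label{eq:neuron}
\big\|\vartheta(x_1)\,\sigma_j(\alpha x_1+w'\cdot z+b')\big\|_\W\le C_k\quad\text{for }1\le j\le k,\ |\alpha|\le1,\ \|w'\|_2\le1,\ b'\le1 .
\end{equation}
The same holds for averages of such functions. Also $\Delta\sigma_k(w\cdot x+b)=k(k-1)\|w\|_2^2\,\sigma_{k-2}(w\cdot x+b)$, so taking the Laplacian introduces no factor of $d$.

\emph{Setting} (N1). By \eqref{eq:chain}, it suffices to treat the Radon-BV seminorm. Take a representation \eqref{eq:rep} with $\|\mu\|\le2$. Using $\sigma_k(t)=t^k-(-1)^k\sigma_k(-t)$ and changing $\Pi$, we may assume that $w\cdot x+b\le0$ at the centre of $\Omega$, for $\mu$-almost all $(w,b)$. Extend $u$ to $\R^d$ by this representation.

Let $\eta=1/(4k+4)$, and form the finite difference
\[
\tilde u(x_1,z)=\sum_{i=0}^{k+1}(-1)^{k+1-i}\binom{k+1}iu(x_1+i\eta,z),
\]
in which $\Pi$ cancels. Write $\Omega_a=(0,a)\times Q$. Then
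\[
\|\tilde u\|_{L^2(\Omega_{1/4})}+\|\Delta\tilde u\|_{L^2(\Omega_{3/4})}\le C_k\delta .
\]
Fix $\vartheta\in C_c^\infty((0,2))$ with $\vartheta=1$ on $[\frac14,1]$, and put $U=\vartheta(x_1)\tilde u$. As $k\ge3$, \eqref{eq:neuron} gives $\|U\|_\W+\|\Delta U\|_\W\le C_k$. Together with Lemma \ref{lem:product}, it also gives $\|\partial_1^2\tilde u\|_{L^2(\Omega_{1/4})}\le C_k$. Interpolation in the single variable $x_1$ yields $\|\partial_1\tilde u\|_{L^2(\Omega_{1/4})}\le C_k\delta^{1/2}$. Therefore $\|\Delta U\|_{L^2(\Omega_{3/4})}\le C_kd^{-L/2}$.

Apply Proposition \ref{prop:core} to $U/C_k$ with $\ell=\frac34$. We get $\|\tilde u\|_{L^2(\Omega_{3/4})}\le C_kL^{-\kappa}$. Solving the definition of $\tilde u$ for its last term shows that
\[
\|u\|_{L^2(\Omega_{a+\eta})}\le\|\tilde u\|_{L^2(\Omega_{3/4})}+2^{k+1}\|u\|_{L^2(\Omega_a)},\qquad\tfrac12\le a\le1-\eta .
\]
Starting from $\|u\|_{L^2(\Omega_{1/2})}\le\delta$, we reach $\|u\|_{L^2(\Omega)}\le C_kL^{-\kappa}$ after $2k+2$ iterations.

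\emph{Setting} (N2). Since $|u|\le1$ in $\Omega$, we may assume that $L\ge6$. Extend $u$ by a Barron representation with $\|\mu\|\le2$, and let $u_0=u(0,\cdot)$ and $u_1=\partial_1u(0,\cdot)$. Fix a smooth $\vartheta$ that equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. Put
\[
U(x_1,z)=\mathbf 1_{\{x_1>0\}}\,\vartheta(x_1)\big(u(x_1,z)-u_0(z)-x_1u_1(z)\big).
\]
This function is $C^1$ across $x_1=0$, so $\Delta U$ has no singular part. Both $U$ and $\Delta U$ involve at most three derivatives of the neurons. As $k\ge4$, \eqref{eq:neuron} gives $\|U\|_\W+\|\Delta U\|_\W\le C_k$.

In $\Omega$ we have $\Delta U=\Delta u-\Delta_zu_0-x_1\Delta_zu_1$. For $i=0,1$ we know that $\|u_i\|_{L^2(Q)}\le\delta$, and that $u_i$ has derivatives up to order three bounded by $C_k$ in $Q$. Interpolation in the single variable $z_j$ gives $\|\partial_{z_j}^2u_i\|_{L^2(Q)}\le C_k\delta^{1/3}$. Hence
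\[
\|\Delta U\|_{L^2(\Omega)}\le C_kd^{1-L/3}\le C_kd^{-L/6}.
\]
Proposition \ref{prop:core} with $\ell=1$ yields $\|u\|_{L^2(\Omega)}\le\|U\|_{L^2(\Omega)}+2\delta\le C_kL^{-\kappa}$.
\end{proof}

\section{Regularization and error bound analysis}\label{se_error}

\subsection{Regularization with the Sobolev norm penalty}

Theorem \ref{thm:main}(a) concerns the worst target in a ball. The classical Tikhonov method already fails for a constant target with exact data, unless its parameter is exponentially small.

\begin{theorem}\label{thm:classical}
Let $A$ be $A_\omega$ or $A_\Gamma$, let $s\ge2$, and let $f\equiv1$. Denote by $f_\lambda$ the minimizer of $\|Ag-Af\|^2+\lambda\|g\|_{H^s(\Omega)}^2$ over $g\in H^s(\Omega)$. For all sufficiently large $d$, depending on $s$,
\[
\|f_\lambda-f\|_{L^2(\Omega)}\ge c_s\qquad\text{for every }\lambda\ge\e^{-2c_*d}.
\]
\end{theorem}
\begin{proof}
Comparison with $f$ gives $\|f_\lambda\|_{H^s}\le1$ and $\|Af_\lambda-Af\|\le\sqrt\lambda$. Test the Euler--Lagrange equation with the function $u$ of Proposition \ref{prop:sobolev}. This gives
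\[
|\langle f_\lambda,u\rangle_{H^s}|\le\lambda^{-1/2}\|Au\|\le C_sd^{-1/2},
\]
and so $|\langle f_\lambda,\phi\rangle_{H^s}|\le C_sd^{-1/2}$. Let $\Phi=\sum_{i=0}^s(-1)^i\phi^{(2i)}$. Integration by parts in $x_1$ shows that $\langle f_\lambda,\phi\rangle_{H^s}=\int_\Omega f_\lambda\Phi$, while $\int_\Omega f\Phi=1$. Thus $\|f_\lambda-f\|_{L^2}\|\Phi\|_{L^2}\ge1-C_sd^{-1/2}$.
\end{proof}

\subsection{Regularization with the network penalties}

Let $F_n$ consist of the networks \eqref{eq:shallow} whose inner parameters are normalized as in the relevant case of Definition \ref{def:norms}. In the Radon-BV case, an unpenalized polynomial of degree at most $k$ is added. Consider
\begin{equation}\label{eq:tikhonov}
J_\lambda(g)=\|Ag-y^\delta\|^2+\lambda\Big(\sum_{i=1}^n|a_i|\Big)^2,\qquad g\in F_n .
\end{equation}
In the Barron case this is, by homogeneity, the penalty of \cite{LLMP,LL}. Set $\Lambda=1$ in that case, and $\Lambda=d^{k/2}$ in the other two.

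\begin{theorem}\label{thm:tikhonov}
In either network setting, assume $\|f\|_X<R$ and \eqref{eq:noise}. Choose $\sqrt\lambda=\delta/R+\Lambda n^{-1/2}$, and suppose that $\lambda<1$. Then \eqref{eq:tikhonov} has a minimizer, and every minimizer $f_{n,\lambda}^\delta$ satisfies
\[
\|f_{n,\lambda}^\delta-f\|_{L^2(\Omega)}\le C_kR\left(\frac{\log d}{\log(1/\lambda)}\right)^\kappa .
\]
With the extended Barron penalty, the derivatives are recovered as well:
\[
\|f_{n,\lambda}^\delta-f\|_{H^m(\Omega)}\le C_kR\left(\frac{\log d}{\log(1/\lambda)}\right)^{\kappa(k-m)/(2k)},\qquad1\le m<k .
\]
\end{theorem}
\begin{proof}
The inner parameters range over a compact set, and the penalty controls the outer ones. In the Radon-BV case, the residual then controls the polynomial, because $A_\omega$ is injective on polynomials. So $J_\lambda$ is continuous with compact sublevel sets in the parameters, and a minimizer exists.

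Every normalized neuron $h$ satisfies $\|Ah\|\le C_k\Lambda$. We use Maurey's sampling argument, as in \cite{Barron}. Take a representation \eqref{eq:rep} of $f$ with $\|\mu\|\le R$, and draw $n$ signed neurons independently from $|\mu|/\|\mu\|$. Some realization gives $f_n\in F_n$ with $\sum_i|a_i|\le R$ and $\|A(f-f_n)\|\le C_kR\Lambda n^{-1/2}$. Hence
\[
J_\lambda(f_{n,\lambda}^\delta)\le J_\lambda(f_n)\le C_kR^2\lambda .
\]
For a suitable $C_k$, the function $u=(f_{n,\lambda}^\delta-f)/(C_kR)$ therefore satisfies $\|u\|_X\le1$ and $\|Au\|\le\sqrt\lambda$. Theorem \ref{thm:main}(b) gives the first estimate.

Now let $X=B_1^k$. A derivative $\partial^\alpha$ with $|\alpha|\le m$ involves at most $m$ coordinates. Apply the interpolation inequality $\|v\|_{H^m}\le C_k\|v\|_{L^2}^{1-m/k}\|v\|_{H^k}^{m/k}$ \cite[Theorem 5.2]{AF} on the cube of these coordinates only. Using \eqref{eq:Bsup} and integrating over the other coordinates, we get $\|\partial^\alpha u\|_{L^2(\Omega)}\le C_k\|u\|_{L^2(\Omega)}^{1-m/k}$. By \eqref{eq:Bsup} again,
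\[
\|u\|_{H^m(\Omega)}^2\le\max_{|\alpha|\le m}\|\partial^\alpha u\|_{L^2(\Omega)}\sum_{|\alpha|\le m}\|\partial^\alpha u\|_{L^2(\Omega)}\le C_k\|u\|_{L^2(\Omega)}^{1-m/k}.
\]
This proves the second estimate.
\end{proof}

\subsection{Discussion of the error bounds}

\begin{enumerate}
\item Fix an accuracy $\varepsilon\in(0,1)$, and let $L=(C_k/\varepsilon)^{1/\kappa}$. Theorem \ref{thm:tikhonov} gives an $L^2$ error of at most $\varepsilon R$ as soon as
\[
\delta\le\tfrac12Rd^{-L},\qquad n\ge4\Lambda^2d^{2L}.
\]
Both requirements are polynomial in $d$. On the unit ball of $H^s$, every method needs $\delta<\e^{-c_*d}$ when $\varepsilon<c_s$ and $d$ is large.

\item The degree of the polynomial must grow as $\varepsilon\to0$. By Theorem \ref{thm:main}(b) and (c), the optimal error in the network settings tends to zero along a sequence of pairs $(d,\delta)$ if and only if $\log(1/\delta)/\log d\to\infty$. In particular, the factor $\log d$ cannot be replaced by a more slowly growing function.

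\item The network bound does not by itself determine a function from its values on $\omega$, since $\sigma_k(x_1-\frac12)$ vanishes there. The equation supplies the continuation, and the network bound controls its cost in $d$. That bound is an assumption on the solution, and it does not follow from Barron regularity of the boundary data \cite{EW}.

\item The constants $c_*$ and $\kappa$ produced by the proofs are small, and the exponents $\kappa$ and $2k+7$ do not match. The results concern the noise level and the size of the network. They make no claim about the cost of minimizing \eqref{eq:tikhonov}.
\end{enumerate}

\section{Conclusion}\label{se_conclusion}

For unique continuation and the Cauchy problem on the cube, the answer to the question in \cite{LL} depends on the penalty. A bound in $H^s$, of any fixed order, requires exponentially small noise. Under the extended Barron norm, the optimal error is governed by the single quantity $\log(1/\delta)/\log d$, and shallow networks of polynomial width attain any fixed accuracy.

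It remains open to find the exact exponent in \eqref{eq:intro2}, and to treat Cauchy data under the variation norm and the Radon-BV seminorm. Equations with variable coefficients are a further question. Lemmas \ref{lem:product} and \ref{lem:transfer} do not involve the equation, but the heat semigroup in Lemma \ref{lem:analytic} would need a substitute.

\begin{thebibliography}{99}

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.

\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset, and S.~Vessella, \emph{The stability for the Cauchy problem for elliptic equations}, Inverse Problems, 25 (2009), 123004.

\bibitem{Barron} A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.

\bibitem{BD} L.~Bourgeois and J.~Dard\'e, \emph{About stability and regularization of ill-posed elliptic Cauchy problems: the case of Lipschitz domains}, Appl. Anal., 89 (2010), pp.~1745--1768.

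\bibitem{Davey} B.~Davey, \emph{Parabolic theory as a high-dimensional limit of elliptic theory}, Arch. Ration. Mech. Anal., 228 (2018), pp.~159--196.

\bibitem{EMW} W.~E, C.~Ma, and L.~Wu, \emph{The Barron space and the flow-induced function spaces for neural network models}, Constr. Approx., 55 (2022), pp.~369--406.

\bibitem{EW} W.~E and S.~Wojtowytsch, \emph{Some observations on high-dimensional partial differential equations with Barron data}, arXiv:2012.01484.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.

\bibitem{Hadamard} J.~Hadamard, \emph{Lectures on Cauchy's Problem in Linear Partial Differential Equations}, Yale University Press, 1923.

\bibitem{Hoeffding} W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist., 19 (1948), pp.~293--325.

\bibitem{Hormander} L.~H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.

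\bibitem{John} F.~John, \emph{Continuous dependence on data for solutions of partial differential equations with a prescribed bound}, Comm. Pure Appl. Math., 13 (1960), pp.~551--585.

\bibitem{KB} J.~M. Klusowski and A.~R. Barron, \emph{Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, IEEE Trans. Inform. Theory, 64 (2018), pp.~7649--7656.

\bibitem{KRS} H.~Koch, A.~R\"uland, and M.~Salo, \emph{On instability mechanisms for inverse problems}, arXiv:2012.01855.

\bibitem{LL} Y.~Li and S.~Lu, \emph{Function and derivative approximation by shallow neural networks}, arXiv:2407.05078.

\bibitem{LLMP} Y.~Li, S.~Lu, P.~Math\'e, and S.~V. Pereverzev, \emph{Two-layer networks with the ReLU$^k$ activation function: Barron spaces and derivative approximation}, Numer. Math., 156 (2024), pp.~319--344.

\bibitem{LM} S.~Lu and P.~Math\'e, \emph{Interpolation and inverse problems in spectral Barron spaces}, arXiv:2502.03819.

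\bibitem{LZ} S.~Lu and L.~Zhang, \emph{On generalized Barron spaces for shallow neural networks}, arXiv:2608.06843.

\bibitem{MH} P.~Math\'e and B.~Hofmann, \emph{Tractability of linear ill-posed problems in Hilbert space}, arXiv:2401.09919.

\bibitem{MM} S.~Mishra and R.~Molinaro, \emph{Estimates on the generalization error of physics-informed neural networks for approximating a class of inverse problems for PDEs}, IMA J. Numer. Anal., 42 (2022), pp.~981--1022.

\bibitem{PN} R.~Parhi and R.~D. Nowak, \emph{Banach space representer theorems for neural networks and ridge splines}, J. Mach. Learn. Res., 22 (2021), paper 43.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Robbiano} L.~Robbiano, \emph{Fonction de co\^ut et contr\^ole des solutions des \'equations hyperboliques}, Asymptotic Anal., 10 (1995), pp.~95--115.

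\bibitem{SX} J.~W. Siegel and J.~Xu, \emph{Characterization of the variation spaces corresponding to shallow neural networks}, Constr. Approx., 57 (2023), pp.~1109--1132.

\bibitem{WZZ} L.~Wang, Q.~Zhu, and Y.~Zhang, \emph{Shallow neural network yields regularization for ill-posed inverse problems}, arXiv:2511.16171.

\end{thebibliography}

\end{document}
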